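# Global convergence of regularized Levenberg–Marquardt methods for identifying potentials and Robin coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Levenberg–Marquardt methods with a priori parameters for recovering a zeroth order coefficient from one positive solution of an elliptic equation. With box constraints, an explicit fixed step length and a discrepancy principle for the linearized residual, we prove convergence in $L^2$ from every initial guess in the box. We require that the coefficient stays away from the bounds and that a linear stability modulus is square summable along the parameters. For the inverse Robin problem in a smooth domain every geometric sequence qualifies, although the tangential cone condition can fail there. For nonnegative potentials with distributed data in dimension at most three, the constraints can be dropped if the first parameter is small enough. With explicit step lengths tending to one, we then obtain order optimal rates for source exponents up to $1/2$ from every nonnegative initial guess. The initial guess zero needs no damping.

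**Mathematics Subject Classification** 65J15 · 65J20 · 65N21 · 35R30

## 1 Introduction

We are concerned with equations

$$F(a)=y \tag{1.1}$$

between Hilbert spaces, in which $a$ is a coefficient of a differential equation and $y$ is an observation of its solution $u(a)$. The exact coefficient is denoted by $a^\dagger$. The problem is ill-posed, and we only have data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

A standard solver is the Levenberg–Marquardt iteration

$$a_{k+1}^\delta=a_k^\delta-\big(\alpha_kI+F'(a_k^\delta)^*F'(a_k^\delta)\big)^{-1}F'(a_k^\delta)^*\big(F(a_k^\delta)-y^\delta\big), \tag{1.3}$$

stopped at the first index $k=k_\delta$ with

$$\|F(a_k^\delta)-y^\delta\|\le\tau\delta, \tag{1.4}$$

where $\tau>1$. Hanke [5] proved its regularizing property for adaptively chosen $\alpha_k$. Jin [12] treated the a priori choice

$$\alpha_k=\alpha_0r^k,\qquad 0<r<1, \tag{1.5}$$

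for operators satisfying

$$F'(a)=Q(a,b)F'(b),\qquad \|I-Q(a,b)\|\le K_0\|a-b\|. \tag{1.6}$$

For small $K_0\|a_0-a^\dagger\|$ he obtained convergence with $k_\delta=O(1+|\log\delta|)$. He also obtained the optimal rate $O(\delta^{2\nu/(1+2\nu)})$ when

$$a_0-a^\dagger=\big(F'(a^\dagger)^*F'(a^\dagger)\big)^\nu\omega,\qquad 0<\nu\le1/2, \tag{1.7}$$

with small $K_0\|\omega\|$. Other parameter rules and nonsmooth operators are treated in [3,9,13,15].

This theory has two limitations. It is local, so it presupposes a good approximation of the unknown coefficient. It also rests on versions of (1.6) or of the tangential cone condition of [6],

$$\|F(b)-F(a)-F'(a)(b-a)\|\le\eta\|F(b)-F(a)\|,\qquad \eta<1, \tag{1.8}$$

which for boundary data can fail in every neighborhood of $a^\dagger$ (Remark 1).

Several later works address one of these points. Hölder stability replaces (1.8) in [10], where a local result is built into a global reconstruction scheme for finitely many measurements. A local analysis for Robin coefficients is given in [11]. For finitely many unknowns, Harrach proved global convergence of Newton's method for a Robin transmission problem with specially constructed measurements [7], and combined a local solver with a global search [8]. We know of no earlier global convergence theorem for the Levenberg–Marquardt method applied to an infinite-dimensional coefficient problem.

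Here we remove both limitations for zeroth order coefficients determined by one positive state. We prove two results.

The first concerns (1.3) with box constraints and an explicit fixed step length, stopped by the linearized residual. It converges weakly from every point of the box. It converges in norm if $a^\dagger$ stays away from the bounds and a stability modulus is square summable along $\{\alpha_k\}$. In smooth domains every sequence (1.5) has this property, both for potentials with distributed data and for the severely ill-posed Robin problem with partial boundary data. With faster decreasing parameters the result covers the fractional Calderón problem with one nonnegative exterior datum.

The second result concerns the test problem of [12], in dimension at most three and without constraints. If $\alpha_0$ is small in terms of a bound for $\|a^\dagger\|$, then the unmodified method (1.3)–(1.5), started at zero, recovers every nonnegative potential. It is order optimal under (1.7), whatever the size of $\omega$. Every other nonnegative initial guess is covered by step lengths that tend to one.

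Our starting point is the identity

$$F(b)-F(a)=F'(a)\Big[\frac{u(b)}{u(a)}(b-a)\Big]. \tag{1.9}$$

Identities of this kind are known and underlie the range invariance conditions of [14,18]. They reflect the linearity of the data in the contrast source $au(a)$, cf. [19], which also permits reconstruction by linear continuation followed by division, as in [4]. The iteration (1.3) is not invariant under this change of variables, so it does not inherit the linear theory. What (1.9) gives is that each step reduces the error in a weighted norm whose weight moves with the iterate. The main work is to show that these weights have finite total variation.

The two theorems are stated in Sect. 2. The first is proved in Sects. 3–7 and the second in Sect. 8. In Sect. 9 we verify the hypotheses for the three problems named above.

## 2 Main results

Let $\Sigma$ be a finite measure space, $X=L^2(\Sigma)$, and $Y$ a Hilbert space. All spaces are real. For an arbitrary $M>0$ put

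$$K:=\{a\in X:0\le a\le M\}.$$

We identify a bounded function with the operator of multiplication by it. Given $u_*\in X$ and $y_*\in Y$, the state and the forward operator are defined by

$$u(a)+G(au(a))=u_*,\qquad F(a)=y_*+B(au(a)). \tag{2.1}$$

In applications $G$ is a Green operator and $B$ maps a source to the data it generates.

**Assumption 1**

(a) The linear operator $G:X\to X$ is compact, and the linear operator $B:X\to Y$ is bounded and injective.

(b) For each $a\in K$ the operator $I+aG$ is invertible, and $G_a:=G(I+aG)^{-1}$ preserves nonnegativity.

(c) $u(0)=u_*\in L^\infty(\Sigma)$ and $\operatorname{ess\,inf}u(M)>0$.

These conditions express unique continuation and the maximum principle. They involve no smallness. By (b), $I+Ga$ has the inverse $I-G_aa$, so $u(a)$ is well defined. We set

$$F'(a)h:=B(I+aG)^{-1}(u(a)h).$$

Lemma 1 below shows that this operator is bounded on $X$ and is the derivative of $F$ with respect to the $L^\infty$ norm.

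Fix $0<r<1$, a step length $\theta$ and parameters $\alpha_k$ such that

$$0<\theta\le\operatorname{ess\,inf}\frac{u(M)}{u(0)},\qquad 0<\alpha_{k+1}\le r\alpha_k. \tag{2.2}$$

Computing the bound for $\theta$ takes two forward solves. Starting from $a_0^\delta=a_0\in K$, define

$$\begin{aligned}h_k^\delta&:=\operatorname*{arg\,min}_{h:\ a_k^\delta+\theta h\in K}\Big\{\|F(a_k^\delta)+F'(a_k^\delta)h-y^\delta\|^2+\alpha_k\|h\|^2\Big\},\\ a_{k+1}^\delta&:=a_k^\delta+\theta h_k^\delta.\end{aligned} \tag{2.3}$$

When the constraint is inactive, $h_k^\delta$ is the increment in (1.3). Let $k_\delta$ be the first index $k$ with

$$\|F(a_k^\delta)+F'(a_k^\delta)h_k^\delta-y^\delta\|\le\tau\delta. \tag{2.4}$$

The output is $a_{k_\delta}^\delta$.

The stability of the linear problem of recovering the state from the data is measured by

$$\varphi(\alpha):=\sup\{\|Gq\|:\ \|q\|\le1,\ \|Bq\|^2\le\alpha\}. \tag{2.5}$$

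**Theorem 1** *Let Assumption 1 and (2.2) hold, let $\tau>1$, and let $a_0,a^\dagger\in K$ be arbitrary. Then the method (2.3), (2.4) has the following properties.*

*(i) It is well defined, $k_\delta=O(1+|\log\delta|)$, and $a_{k_\delta}^\delta\rightharpoonup a^\dagger$ in $X$ as $\delta\to0$.*

*(ii) Suppose that $0<\operatorname{ess\,inf}a^\dagger\le\operatorname{ess\,sup}a^\dagger<M$ and*

$$\sum_{k=0}^\infty\varphi(\alpha_k)^2<\infty. \tag{2.6}$$

*Then the noise free iterates converge to $a^\dagger$ in norm, and*

$$\lim_{\delta\to0}\|a_{k_\delta}^\delta-a^\dagger\|=0.$$

*(iii) If $\alpha_k$ is given by (1.5) and $\varphi(\alpha)=O(|\log\alpha|^{-\kappa})$ as $\alpha\to0$ for some $\kappa>1/2$, then (2.6) holds and*

$$\|u(a_{k_\delta}^\delta)-u(a^\dagger)\|=O(|\log\delta|^{-\kappa}).$$

Assumption 1(a) implies $\varphi(\alpha)\to0$ as $\alpha\to0$, so (2.6) always holds if $\alpha_k$ decreases fast enough. For the Robin problem we shall see that (iii) applies with every $\kappa\in(1/2,1)$.

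For the second theorem let $\Omega\subset\mathbb R^d$ be a bounded smooth domain and consider

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{2.7}$$

where $0\le f\in L^\infty(\Omega)$ and $g$ is smooth and positive. Take $X=Y=L^2(\Omega)$ and $F(a)=u(a)$. We use the unconstrained iteration

$$\begin{aligned}a_{k+1}^\delta&=a_k^\delta-\theta_k\big(\alpha_kI+F'(a_k^\delta)^*F'(a_k^\delta)\big)^{-1}F'(a_k^\delta)^*\big(F(a_k^\delta)-y^\delta\big),\\ \theta_k&=1-(1-\theta_0)^{2^k}.\end{aligned} \tag{2.8}$$

**Theorem 2** *Let $d\le3$, $R>0$, $0<r<1$ and $0<\theta_0\le1$. There is $\alpha_*>0$, depending only on $\Omega,f,g,R,r,\theta_0$, with the following property. Let $a_0,a^\dagger\ge0$ satisfy*

$$\|a_0\|,\ \|a^\dagger\|\le R,\qquad \theta_0u(a^\dagger)\le u(a_0), \tag{2.9}$$

*let $\alpha_k$ be given by (1.5) with $0<\alpha_0\le\alpha_*$, and let $\tau>1$. Then the method (2.8), stopped by (1.4), is well defined for all sufficiently small $\delta$. Moreover, $k_\delta=O(1+|\log\delta|)$ and $a_{k_\delta}^\delta\to a^\dagger$ in $L^2(\Omega)$ as $\delta\to0$. If (1.7) holds for some $\omega\in L^2(\Omega)$, then*

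$$\|a_{k_\delta}^\delta-a^\dagger\|=O\big(\delta^{2\nu/(1+2\nu)}\big). \tag{2.10}$$

Since $u(a^\dagger)\le u(0)$, the computable choice $\theta_0=\min u(a_0)/u(0)$ always satisfies the last condition in (2.9). If $a_0\le a^\dagger$, and in particular if $a_0=0$, we may take $\theta_0=1$. Then (2.8) is exactly (1.3). Note that [12] imposes a lower bound on $\alpha_0$, whereas here a small $\alpha_0$ enlarges the region of convergence. The admissible range of $\delta$ and the constant in (2.10) may depend on $a_0,a^\dagger$ and the parameters of the method.

In Sects. 3–7, $C$ denotes a constant independent of $\delta$, $y^\delta$ and the iteration indices, and $\lesssim$ denotes an inequality up to such a constant. The proof of Theorem 1 has four steps.

- By (1.9), the damped Newton point lies pointwise between the iterate and $a^\dagger$, so it is admissible in (2.3). This gives a weighted error inequality and weak convergence (Sect. 4).
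- Applying the modulus $\varphi$ to differences of consecutive steps, we bound the total variation of the states (Sect. 5).
- Testing each step against a later error, we obtain norm convergence for exact data (Sect. 6).
- The estimates are uniform in $\delta$, which allows us to pass to noisy data (Sect. 7).

## 3 Preliminary estimates

For $a\in K$ put

$$\zeta(a):=au(a),\qquad N(a)h:=(I+aG)^{-1}(u(a)h),$$

so that $F'(a)=BN(a)$.

**Lemma 1** *For $a,b\in K$ we have $u(M)\le u(a)\le u(0)$ and*

$$\zeta(b)-\zeta(a)=N(a)\Big[\frac{u(b)}{u(a)}(b-a)\Big],\qquad u(b)-u(a)=-G_a\big((b-a)u(b)\big), \tag{3.1}$$

$$|G_ah|\le G|h|,\qquad \|G_bh\|\lesssim\|G_ah\|\qquad(h\in X). \tag{3.2}$$

*The operators $G_a$, $N(a)$ and $N(a)^{-1}$ are bounded on $L^2$ and on $L^\infty$, uniformly in $a$. The set $\{u(a):a\in K\}$ is relatively compact in $X$.*

*Proof* From (2.1) we get $(I+aG)\zeta(a)=au_*$ and $(I+aG)\zeta(b)=au_*+(b-a)u(b)$. Hence

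$$\zeta(b)-\zeta(a)=(I+aG)^{-1}\big((b-a)u(b)\big).$$

Applying $-G$ gives the second identity in (3.1). With $b=M$ it shows $u(a)\ge u(M)>0$, and the first identity follows. Since $G=G_0$ preserves nonnegativity, (2.1) gives $u(a)\le u_*$.

The relations $G=G_a+G_aaG$ and $G_b=(I-G_bb)(I+Ga)G_a$ prove (3.2). Since $MGu(M)=u_*-u(M)$ is bounded, so is $G1$. The uniform bounds now follow from

$$(I+aG)^{-1}=I-aG_a,\qquad N(a)^{-1}q=\frac{q+aGq}{u(a)}.$$

Finally, $u(a)=u_*-G\zeta(a)$, where $G$ is compact and $\zeta(a)$ is bounded. □

**Lemma 2** *For $q\in X$ and $\alpha>0$,*

$$\|Gq\|\le\varphi(\alpha)\big(\|q\|+\alpha^{-1/2}\|Bq\|\big). \tag{3.3}$$

*For each $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$\|G_a(qh)\|\le\big(\varepsilon+C_\varepsilon\|h\|^2\big)\|q\| \tag{3.4}$$

*whenever $a\in K$, $q\in X$ and $\|h\|_\infty\le M/\theta$.*

*Proof* Inequality (3.3) follows from (2.5) by scaling. A bounded sequence in $L^2$ that tends to zero in $L^1$ tends weakly to zero in $L^2$. Since $G$ is compact, it follows that for every $\varepsilon'>0$

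$$\|Gz\|\le\varepsilon'\|z\|+C_{\varepsilon'}\|z\|_{L^1},\qquad z\in X.$$

Taking $z=|qh|$ and using (3.2), we get $\|G_a(qh)\|\le(\varepsilon'M/\theta+C_{\varepsilon'}\|h\|)\|q\|$. Young's inequality gives (3.4). □

## 4 Justification of the method

The functional in (2.3) is strongly convex and its admissible set is nonempty, closed and convex. The iterates therefore exist for all $k$. We treat all $\delta\ge0$ together, omit the superscript $\delta$, and put $k_\delta=\infty$ when $\delta=0$. Write

$$e_k=a_k-a^\dagger,\quad u_k=u(a_k),\quad u^\dagger=u(a^\dagger),\quad w_k=\frac{u^\dagger}{u_k},\quad N_k=N(a_k),\quad T_k=F'(a_k),$$

$$\ell_k=F(a_k)+T_kh_k-y^\delta,\qquad q_k=N_k(h_k+w_ke_k).$$

Lemma 1 and (2.2) give $\theta^2\le\theta w_k\le1$. The functions $h_k$, $q_k$ and $Gq_k$ are uniformly bounded in $L^\infty$. By (3.1),

$$q_k=N_kh_k+\zeta(a_k)-\zeta(a^\dagger). \tag{4.1}$$

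Applying $B$ and $G$ to (4.1), and $I+a_kG$ to the definition of $q_k$, we find

$$\begin{gathered}Bq_k=\ell_k+y^\delta-y,\qquad Gq_k=G_{a_k}(u_kh_k)-(u_k-u^\dagger),\\ q_k+a_kGq_k=u_kh_k+u^\dagger e_k.\end{gathered} \tag{4.2}$$

The optimality condition for (2.3) is

$$\alpha_k^{-1}\big(\ell_k,T_k(h_k-h)\big)+(h_k,h_k-h)\le0\qquad\text{whenever }a_k+\theta h\in K. \tag{4.3}$$

We shall estimate the quantities

$$E_k=\int_\Sigma w_ke_k^2,\qquad p_k=-(h_k,w_ke_k),\qquad d_k=\Big(\|h_k\|^2+\frac{\|\ell_k\|^2}{\alpha_k}\Big)^{1/2},\qquad v_k=\|u_{k+1}-u_k\|.$$

**Lemma 3** *For $0\le k<k_\delta$,*

$$\|h_k\|^2\le p_k,\qquad d_k^2\lesssim p_k\lesssim1,\qquad \delta+\|Bq_k\|\lesssim\sqrt{\alpha_k}, \tag{4.4}$$

*and*

$$E_{k+1}+\theta p_k\le E_k+Cv_k. \tag{4.5}$$

*In particular, $k_\delta=O(1+|\log\delta|)$ for $\delta>0$.*

*Proof* The choice $h=-w_ke_k$ is admissible in (4.3), because

$$a_k-\theta w_ke_k=(1-\theta w_k)a_k+\theta w_ka^\dagger \tag{4.6}$$

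is a pointwise convex combination. It gives $\alpha_k^{-1}(\ell_k,Bq_k)+\|h_k\|^2\le p_k$. For $k<k_\delta$ we have $\tau\delta\le\|\ell_k\|$, so (4.2) yields

$$(1-\tau^{-1})\alpha_k^{-1}\|\ell_k\|^2+\|h_k\|^2\le p_k.$$

As $h_k$ and $w_ke_k$ are bounded, (4.4) follows. Since $\alpha_k\le\alpha_0r^k$, so does the bound for $k_\delta$. Next, $\theta w_k\le1$ implies

$$\int_\Sigma w_ke_{k+1}^2=E_k-2\theta p_k+\theta^2\int_\Sigma w_kh_k^2\le E_k-\theta p_k.$$

Since $|e_{k+1}|\le M$ and $\|w_{k+1}-w_k\|_{L^1}\lesssim v_k$, we obtain (4.5). □

**Lemma 4** *Consider any sequence of runs of the method, with noise levels $\delta_i\ge0$, and integers $k_i\le k_{\delta_i}$ with $k_i\to\infty$. Then the corresponding iterates satisfy $e_{k_i}\rightharpoonup0$ and $u_{k_i}\to u^\dagger$ in $X$.*

*Proof* Put $z_k=q_k+a_kGq_k$ and fix $j\ge1$. The sequence $q_{k_i-j}$ is bounded, and $Bq_{k_i-j}\to0$ by (4.4). Since $B$ is injective, $q_{k_i-j}\rightharpoonup0$. Hence $Gq_{k_i-j}\to0$ and $z_{k_i-j}\rightharpoonup0$.

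By (4.2), $e_{k+1}=(1-\theta w_k)e_k+\theta z_k/u_k$. For $\phi\in L^\infty$ and $k\ge J$ it follows that

$$|(e_k,\phi)|\le C(1-\theta^2)^J\|\phi\|+\sum_{j=1}^J\Big|\Big(z_{k-j},\ \frac{\phi}{u_{k-j}}\prod_{l=1}^{j-1}(1-\theta w_{k-l})\Big)\Big|.$$

For fixed $J$, the second arguments of these inner products lie in a compact subset of $X$, by Lemma 1. The sum therefore tends to zero along $k=k_i$. Letting $J\to\infty$ gives $e_{k_i}\rightharpoonup0$.

The compactness of the states also gives $u_{k_i}e_{k_i}\rightharpoonup0$. Thus $u_{k_i}-u^\dagger=-G_{a^\dagger}(u_{k_i}e_{k_i})\to0$. □

Consequently there are numbers $\varepsilon_n\to0$, independent of $\delta$ and $y^\delta$, such that

$$v_k\le\varepsilon_n,\qquad n\le k<k_\delta. \tag{4.7}$$

## 5 A crucial inequality

In order to sum (4.5) we need to control $\sum v_k$.

**Proposition 1** *Assume (2.6). There are an integer $n_0$ and numbers $\sigma_n\to0$, independent of $\delta$ and $y^\delta$, such that for all integers $n_0\le n<m\le k_\delta$*

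$$\sum_{k=n}^{m-1}v_k\le\sigma_n,\qquad E_m+\frac\theta2\sum_{k=n}^{m-1}p_k\le E_n+\sigma_n. \tag{5.1}$$

*Proof* By (3.1), $u_{k+1}-u_k=-\theta G_{a_k}(u_{k+1}h_k)$. Using (4.2), we write this as

$$u_{k+1}-u_k=-\theta\big(u_k-u^\dagger+Gq_k+\eta_k\big),\qquad \eta_k:=G_{a_k}\big((u_{k+1}-u_k)h_k\big). \tag{5.2}$$

By (3.4) and (4.4),

$$\|\eta_k\|\le(\varepsilon+C_\varepsilon p_k)v_k,\qquad k<k_\delta. \tag{5.3}$$

Subtracting (5.2) for two consecutive indices gives

$$v_k\le(1-\theta)v_{k-1}+\|G(q_k-q_{k-1})\|+\|\eta_k\|+\|\eta_{k-1}\|. \tag{5.4}$$

From (4.1) and (3.1) we have $\|q_k-q_{k-1}\|\lesssim\|h_k\|+\|h_{k-1}\|$. In $B(q_k-q_{k-1})$ the noise cancels, so that

$$\|B(q_k-q_{k-1})\|=\|\ell_k-\ell_{k-1}\|\le\sqrt{\alpha_{k-1}}\,(d_k+d_{k-1}).$$

Hence (3.3) yields

$$\|G(q_k-q_{k-1})\|\lesssim\varphi(\alpha_{k-1})(d_k+d_{k-1}). \tag{5.5}$$

Put

$$\mathcal V=\sum_{k=n}^{m-1}v_k,\qquad \mathcal P=\sum_{k=n}^{m-1}p_k,\qquad \Phi_n=\Big(\sum_{k\ge n}\varphi(\alpha_k)^2\Big)^{1/2}.$$

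We sum (5.4) over $n<k<m$. Using (5.3) with $\varepsilon=\theta/4$, together with (4.4), (4.7), (5.5) and the Cauchy–Schwarz inequality, we obtain

$$\mathcal V\le\varepsilon_n+(1-\theta)\mathcal V+C\Phi_n\sqrt{\mathcal P}+\frac\theta2\mathcal V+C\varepsilon_n\mathcal P.$$

Thus $\mathcal V\lesssim(\varepsilon_n+\Phi_n)(1+\mathcal P)$. Summing (4.5) now gives

$$E_m+\theta\mathcal P\le E_n+C(\varepsilon_n+\Phi_n)(1+\mathcal P).$$

For large $n$ the coefficient of $\mathcal P$ on the right is at most $\theta/2$. This proves the second inequality in (5.1) and shows $\mathcal P\lesssim1$. The first follows, with $\sigma_n=C(\varepsilon_n+\Phi_n)$. □

## 6 Convergence of the noise free iterations

The next proof tests each step against a reflected later error. This idea goes back to Bruck's treatment of even convex functionals [2], and a related comparison of iterates appears in [6]. In our setting the test function has to be transported from one linearization to another.

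**Proposition 2** *Under the hypotheses of Theorem 1(ii), the iterates with $\delta=0$ satisfy $\|e_k\|\to0$.*

*Proof* By Lemma 4 and Proposition 1 we have $e_k\rightharpoonup0$, $u_k\to u^\dagger$ and $\sum_k(p_k+v_k)<\infty$. For $n\le k<m$ put

$$\psi_k:=N_k^{-1}q_m=\frac{q_m+a_kGq_m}{u_k}.$$

Then $\|\psi_k\|_\infty\lesssim1$ and $T_k\psi_k=Bq_m=\ell_m$.

Since $\theta w_k\ge\theta^2$ and $a^\dagger$ stays away from $0$ and $M$, the function (4.6) stays away from $0$ and $M$ uniformly in $k$. Hence there is $\lambda>0$, independent of $k$ and $m$, such that $h=-w_ke_k-\lambda\psi_k$ is admissible in (4.3). This gives

$$\lambda(h_k,\psi_k)\le p_k-\frac{(\ell_k,\ell_k+\lambda\ell_m)}{\alpha_k}\le p_k+\frac{\lambda^2\|\ell_m\|^2}{4\alpha_k}.$$

By (2.2) we have $\sum_{k<m}\alpha_k^{-1}\lesssim\alpha_m^{-1}$, and $\|\ell_m\|^2/\alpha_m\lesssim p_m$ by (4.4). Therefore

$$\theta\sum_{k=n}^{m-1}(h_k,\psi_k)\le C\sum_{k\ge n}p_k. \tag{6.1}$$

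To evaluate the left side, set $\Psi_k=a_kq_m+\frac12a_k^2Gq_m$. These functions are uniformly bounded, and

$$\theta h_k\psi_k=\frac{\Psi_{k+1}-\Psi_k}{u_k}-\frac{\theta^2h_k^2\,Gq_m}{2u_k}.$$

We sum by parts and use $\|u_k-u^\dagger\|\le\sum_{j\ge k}v_j$. Together with (6.1) this gives

$$\int_\Sigma\frac{\Psi_m-\Psi_n}{u^\dagger}\le C\sum_{k\ge n}(p_k+v_k). \tag{6.2}$$

Now let $m\to\infty$ with $n$ fixed. By (3.3) and (4.4) we have $Gq_m\to0$ and $h_m\to0$. The last identity in (4.2) then shows $q_m/u^\dagger-e_m\to0$. Thus the left side of (6.2) equals

$$(e_m-e_n,e_m)+o(1)=\|e_m\|^2+o(1).$$

It follows that $\limsup_m\|e_m\|^2\le C\sum_{k\ge n}(p_k+v_k)$. Letting $n\to\infty$ completes the proof. □

## 7 Proof of Theorem 1

In Lemma 5 and in the proofs of (i) and (ii), quantities without the superscript $\delta$ refer to exact data.

**Lemma 5** *For each fixed $k$, we have $a_k^\delta\to a_k$ and $\ell_k^\delta\to\ell_k$ as $\delta\to0$.*

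*Proof* Suppose $a_k^\delta\to a_k$. By Lemma 1, the multiplication operators $a_k^\delta$ and $u_k^\delta$ converge strongly. Since $G$ is compact, $a_k^\delta G\to a_kG$ in norm. Hence $T_k^\delta\to T_k$ and $(T_k^\delta)^*\to T_k^*$ strongly.

The point $a_{k+1}^\delta$ solves the variational inequality on $K$ for the map

$$A^\delta(b)=\big(\alpha_kI+(T_k^\delta)^*T_k^\delta\big)(b-a_k^\delta)+\theta(T_k^\delta)^*\big(F(a_k^\delta)-y^\delta\big),$$

which is strongly monotone with constant $\alpha_k$. Therefore

$$\alpha_k\|a_{k+1}^\delta-a_{k+1}\|\le\|A^\delta(a_{k+1})-A^0(a_{k+1})\|\to0.$$

Both assertions follow by induction. □

*Proof of (i) and (ii)* The bound for $k_\delta$ is in Lemma 3. By passing to subsequences, it suffices to consider sequences $\delta\to0$ along which $k_\delta$ is constant or tends to infinity.

Suppose $k_\delta=k$ is constant. Then (2.4) and Lemma 5 give $\ell_k=0$. Taking $h=0$ in (4.3) shows $h_k=0$. By (4.2) and the injectivity of $B$ we get $q_k=0$, and then $e_k=0$. Hence $a_{k_\delta}^\delta\to a^\dagger$ in norm.

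Suppose $k_\delta\to\infty$. Lemma 4 gives weak convergence, which proves (i). Under the hypotheses of (ii), Proposition 1 and Lemma 5 show for each $n\ge n_0$ that

$$\limsup_{\delta\to0}\theta\|e_{k_\delta}^\delta\|^2\le\limsup_{\delta\to0}E_n^\delta+\sigma_n\le\theta^{-1}\|e_n\|^2+\sigma_n.$$

By Proposition 2 the right side tends to zero as $n\to\infty$.

*Proof of (iii)* Here $\varphi(\alpha_k)\lesssim(1+k)^{-\kappa}$, so (2.6) holds. We again omit the superscript $\delta$ and put $t_k=\|u_k-u^\dagger\|$.

For $k<k_\delta$, (3.3) and (4.4) give $\|Gq_k\|\lesssim\varphi(\alpha_k)$. By (3.1), (3.2) and (4.2),

$$v_k=\theta\|G_{a_{k+1}}(u_kh_k)\|\lesssim\|G_{a_k}(u_kh_k)\|\lesssim t_k+\varphi(\alpha_k).$$

Using (5.2), and (5.3) with small $\varepsilon$, we obtain

$$t_{k+1}\le(1-\theta/2)(1+Cp_k)t_k+C(1+k)^{-\kappa}.$$

By (4.4) and (5.1), $\sum_{k<k_\delta}p_k\lesssim1$. Hence $t_k\lesssim(1+k)^{-\kappa}$ for $k\le k_\delta$. This proves the assertion when $\alpha_{k_\delta}\le\sqrt\delta$, since then $k_\delta\gtrsim|\log\delta|$ for small $\delta$.

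Otherwise, (4.3) with $h=0$ and (2.4) give $\|h_{k_\delta}\|\lesssim\delta/\alpha_{k_\delta}\le\sqrt\delta$. Consequently

$$\|B(\zeta(a_{k_\delta})-\zeta(a^\dagger))\|=\|F(a_{k_\delta})-y\|\lesssim\sqrt\delta,$$

and (3.3) with $\alpha=\delta$ gives $t_{k_\delta}\lesssim\varphi(\delta)$. □

## 8 Proof of Theorem 2

Without constraints we have no pointwise bounds on the iterates. We replace them by a comparison with Newton's method in a weak norm.

Let $V=H^2(\Omega)\cap H_0^1(\Omega)$, and let $\|\cdot\|_{-1}$ be the norm of $H^{-1}(\Omega)$. Since $d\le3$, we have $H^2\subset W^{1,4}\subset C(\overline\Omega)$, and all three spaces are algebras. Moreover,

$$\|bh\|_{-1}\lesssim\|b\|_{W^{1,4}}\|h\|_{-1},\qquad \|h\|_{-1}^2\lesssim\|h\|\,\|h\|_{V'}. \tag{8.1}$$

The map $F$ is smooth on the open set of $a\in L^2$ for which $G_a=(-\Delta+a)^{-1}:L^2\to V$ exists. There $F'(a)h=-G_a(u(a)h)$, and the second identity in (3.1) holds. Hence (1.9) holds wherever $u(a)>0$ on $\overline\Omega$.

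**Lemma 6** *For each $L>0$ there is $\varepsilon_L>0$ such that the following holds on*

$$D_L:=\{a:\ \|a\|\le L,\ \|a-\hat a\|_{-1}\le\varepsilon_L\text{ for some }\hat a\ge0\text{ with }\|\hat a\|\le L\}.$$

*The operators $G_a:L^2\to V$ are uniformly bounded, $u(a)>0$, and $u(a)$ and $1/u(a)$ are uniformly bounded in $H^2$. For $a,b\in D_L$, condition (1.6) holds and*

$$\|u(a)-u(b)\|_{W^{1,4}}\lesssim\|a-b\|_{-1}^{1/4}, \tag{8.2}$$

$$\|F'(a)h\|\asymp\|h\|_{V'},\qquad \|F(a)-F(b)\|\asymp\|a-b\|_{V'}, \tag{8.3}$$

$$\|F(b)-F(a)-F'(a)(b-a)\|\lesssim\|b-a\|\,\|F'(a)(b-a)\|. \tag{8.4}$$

*The constants depend only on $L,\Omega,f,g$.*

*Proof* The set $\{\phi^2:\phi\in H_0^1,\ \|\nabla\phi\|\le1\}$ is relatively compact in $L^2$. For small $\varepsilon_L$ we therefore have $|\int(a-\hat a)\phi^2|\le\frac12\|\nabla\phi\|^2$. Thus $-\Delta+a$ is uniformly coercive on $H_0^1$. The Fredholm alternative, elliptic regularity and the inequality $\|\phi\|_\infty\le\varepsilon\|\phi\|_{H^2}+C_\varepsilon\|\phi\|$ give the bounds for $G_a$ and $u(a)$.

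By (3.1) and (8.1), $\|u(a)-u(b)\|_{H^1}\lesssim\|a-b\|_{-1}$. Interpolation with the $H^2$ bound gives (8.2).

For $\hat a\ge0$, the maximum principle and the weak Harnack inequality show that $u(\hat a)>0$ on $\overline\Omega$. The nonnegative $\hat a$ with $\|\hat a\|\le L$ form a compact subset of $H^{-1}$. By (8.2) their states have a common positive lower bound. After decreasing $\varepsilon_L$, the same holds on $D_L$. This bounds $1/u(a)$ in $H^2$.

It follows that $u(b)G_a:L^2\to V$ is an isomorphism, with uniform bounds in both directions. Taking adjoints gives (8.3). The isomorphism $F'(a)^*=-u(a)G_a$ depends Lipschitz continuously on $a\in D_L\subset L^2$, which gives (1.6). Finally, the remainder in (8.4) equals $-G_b\big((b-a)\,F'(a)(b-a)\big)$, and $G_b:L^1\to L^2$ is uniformly bounded by duality. □

We next consider the damped Newton iteration with exact data. By (1.9) it reads

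$$\hat a_0=a_0,\qquad \hat a_{k+1}-a^\dagger=(1-\theta_k\hat w_k)(\hat a_k-a^\dagger),\qquad \hat w_k=\frac{u^\dagger}{u(\hat a_k)}.$$

We use convexity as in the classical monotone Newton theory [16]; see also [7].

**Lemma 7** *Under (2.9), each $\hat a_k$ lies pointwise between $a_0$ and $a^\dagger$. There are $c\in(0,1)$ and $\Lambda>0$, depending only on $\Omega,f,g,R,\theta_0$, such that*

$$\|\hat a_k-a^\dagger\|\le2R(1-c)^k,\qquad \sum_k\|\hat w_k-1\|_\infty\le\Lambda.$$

*Proof* For $a,b\ge0$ the function $\phi=\sqrt{u(a)u(b)}$ equals $g$ on $\partial\Omega$ and satisfies

$$\Big(-\Delta+\frac{a+b}2\Big)\phi=\frac{f\phi}2\Big(\frac1{u(a)}+\frac1{u(b)}\Big)+\frac\phi4\Big|\nabla\log\frac{u(a)}{u(b)}\Big|^2\ge f.$$

Hence $u(\frac{a+b}2)\le\phi\le\frac12(u(a)+u(b))$. So $u$ is pointwise convex on nonnegative coefficients, and $u(b)\ge u(a)+F'(a)(b-a)$ there.

Suppose that $\hat a_k\ge0$ and $\theta_ku^\dagger\le u(\hat a_k)$, as is true for $k=0$. Then $0<\theta_k\hat w_k\le1$, so $\hat a_{k+1}$ lies between $\hat a_k$ and $a^\dagger$. Convexity and (1.9) give

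$$u(\hat a_{k+1})\ge(1-\theta_k)u(\hat a_k)+\theta_ku^\dagger\ge\theta_k(2-\theta_k)u^\dagger=\theta_{k+1}u^\dagger.$$

This closes the induction. Lemma 6 with $L=2R$ shows $\theta_k\hat w_k\ge c>0$, which gives the first estimate. The second follows from (8.2). □

From now on $L=R+2Re^{\Lambda+1}$. We keep the notation $e_k,w_k,T_k,\ell_k,d_k$ of Sect. 4, where now $a_{k+1}=a_k+\theta_kh_k$. We also put

$$\rho_k=F(a_k)-y^\delta,\qquad \beta_k=\|\rho_k\|/\sqrt{\alpha_k}.$$

By (2.8),

$$\alpha_kh_k=-T_k^*\ell_k,\qquad \|T_kh_k\|\le\|\rho_k\|,\qquad \|h_k\|\le\beta_k/2. \tag{8.5}$$

If $a_k,a_{k+1}\in D_L$, then (8.4) gives

$$\|\rho_{k+1}-\ell_k\|\le\big(1-\theta_k+C\|h_k\|\big)\|T_kh_k\|. \tag{8.6}$$

**Proposition 3** *There is $\alpha_*\in(0,1]$, depending only on $\Omega,f,g,R,r,\theta_0$, such that for $\alpha_0\le\alpha_*$ the noise free iterates remain in $D_L$ and satisfy $\|e_k\|\to0$ and $\beta_k\to0$.*

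*Proof* Suppose $a_k\in D_L$ and put $P_k=\alpha_k(\alpha_kI+T_k^*T_k)^{-1}$. Since $\rho_k=T_k(w_ke_k)$, we have

$$e_{k+1}=e_k-\theta_k(I-P_k)(w_ke_k)=(1-\theta_kw_k)e_k+\theta_kP_k(w_ke_k).$$

As $0\le P_k\le I$, the first expression gives

$$\|e_{k+1}\|\le(1+\|w_k-1\|_\infty)\|e_k\|. \tag{8.7}$$

From $\|T_kP_k\|\le\sqrt{\alpha_k}$, (8.1) and (8.3) we get $\|P_k(w_ke_k)\|_{-1}\lesssim\alpha_k^{1/4}$. Put $s_k=\|a_k-\hat a_k\|_{-1}$ and $t_k=\|e_k\|_{-1}$. The second expression, together with (8.1) and (8.2), yields

$$s_{k+1}\le C_0\big(s_k^{1/4}+\alpha_k^{1/4}\big),\qquad \|w_k-\hat w_k\|_\infty\le C_0s_k^{1/4}, \tag{8.8}$$

$$t_{k+1}\le\big(1-\theta_0+C_0t_k^{1/4}\big)t_k+C_0\alpha_k^{1/4},\qquad \|w_k-1\|_\infty\le C_0t_k^{1/4}. \tag{8.9}$$

Here $C_0$ depends only on $L,\Omega,f,g$.

Let $q=\max\{1-\theta_0/4,\,r^{1/4}\}$. We make three choices, in this order.

1. Choose $t_*\in(0,\varepsilon_L]$ with $C_0t_*^{1/4}\le\theta_0/2$ and $C_0\sum_{j\ge0}(t_*q^j)^{1/4}\le1/2$.
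2. Choose $J\ge1$ so large that the bound in Lemma 7 gives $\|\hat a_J-a^\dagger\|_{-1}\le t_*/2$.
3. Choose $\alpha_*\le1$ so small that $C_0\alpha_*^{1/4}\le\theta_0t_*/4$, and that the recursion (8.8), with $s_0=0$, forces $s_k\le t_*/2$ and $C_0s_k^{1/4}\le1/(2J)$ for $k\le J$.

Suppose $a_0,\dots,a_m\in D_L$. Then the stated bounds on $s_k$ hold for $k\le\min\{J,m+1\}$. By (8.9) we also have $t_k\le t_*q^{k-J}$ for $J\le k\le m+1$. Hence

$$\sum_{k=0}^m\|w_k-1\|_\infty\le\Lambda+1,$$

and (8.7) gives $\|a_{m+1}\|\le L$. Moreover, $a_{m+1}$ is within $t_*$ of $\hat a_{m+1}$ or of $a^\dagger$ in $H^{-1}$. Thus $a_{m+1}\in D_L$. By induction these bounds hold for all $m$. In particular $e_k\rightharpoonup0$.

By (8.5), $-(h_k,w_ke_k)=\alpha_k^{-1}(\ell_k,\rho_k)=d_k^2$. Therefore

$$\|e_{k+1}\|^2\le\|e_k\|^2-\theta_0d_k^2+C\|w_k-1\|_\infty,$$

so $d_k\to0$. By (8.5) and (8.6),

$$\sqrt r\,\beta_{k+1}\le d_k+(1-\theta_k+Cd_k)\beta_k,$$

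and hence $\beta_k\to0$. Finally, (8.3) gives $\|T_ke_m\|\lesssim\|\rho_m\|$, so that

$$\|e_m\|^2=(e_0,e_m)-\sum_{k<m}\frac{\theta_k}{\alpha_k}(\ell_k,T_ke_m)\le(e_0,e_m)+C\beta_m\to0.\qquad□$$

*Proof of Theorem 2* Let $\varepsilon>0$ be small. Below, $C$ is independent of $\varepsilon$ and $\delta$. By Proposition 3 and (2.8), we can fix $n$ such that the noise free iterates satisfy $\|e_n\|<\varepsilon$ and $\beta_n<\varepsilon$, and such that $1-\theta_k\le\varepsilon\sqrt{\alpha_k}$ for all $k\ge n$.

Each step depends smoothly on the current iterate and the data. For small $\delta$, the noisy iterates up to index $n$ therefore exist and are within $O(\delta)$ of the noise free ones. If $k_\delta\le n$, the noise free residual at $k_\delta$ is $O(\delta)$. It is one of finitely many fixed vectors, so it vanishes for small $\delta$. Then (8.3) gives $\|a_{k_\delta}^\delta-a^\dagger\|=O(\delta)$. We may thus assume $k_\delta>n$. From now on all quantities refer to noisy data.

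*Convergence.* Put $c_\tau=((1-\tau^{-1})/2)^{1/2}$ and $C_1=2/(c_\tau\sqrt r)$. We claim that

$$\|e_k\|\le\varepsilon,\qquad \beta_k\le C_1\varepsilon,\qquad n\le k<k_\delta. \tag{8.10}$$

This holds for $k=n$ and small $\delta$. Assume it for some $k$. By (8.5), $\|e_{k+1}\|\le2C_1\varepsilon$, so $a_{k+1}\in D_L$. By (8.5) and (8.6),

$$\|\rho_{k+1}-\ell_k\|\le C\varepsilon\sqrt{\alpha_k}\,\|h_k\|,\qquad \|\rho_{k+1}\|\le2\sqrt{\alpha_k}\,d_k.$$

If $k+1<k_\delta$, then $\delta<\|\rho_{k+1}\|/\tau$. From (1.6), (8.3) and (8.4) we get $\|T_ke_{k+1}-\rho_{k+1}\|\le(\tau^{-1}+C\varepsilon)\|\rho_{k+1}\|$. Hence

$$\|T_ke_{k+1}-\ell_k\|\le\tau^{-1}\|\ell_k\|+C\varepsilon\sqrt{\alpha_k}\,d_k.$$

For small $\varepsilon$ it follows that

$$\|e_{k+1}\|^2-\|e_k\|^2=-\frac{2\theta_k}{\alpha_k}(\ell_k,T_ke_{k+1})-\theta_k^2\|h_k\|^2\le-c_\tau^2d_k^2.$$

Thus $\|e_{k+1}\|\le\varepsilon$ and $d_k\le\varepsilon/c_\tau$, which gives $\beta_{k+1}\le C_1\varepsilon$. This proves (8.10).

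For $n\le k<k_\delta$ we now have $\tau\delta<C_1\varepsilon\sqrt{\alpha_k}$, so $k_\delta=O(1+|\log\delta|)$. Also $\|e_{k_\delta}\|\le2C_1\varepsilon$. Since $\varepsilon$ can be taken arbitrarily small, convergence follows.

*Rates.* We adapt the telescoping argument of [12]. Fix a small $\varepsilon$ and the corresponding $n$. Let $C'$ denote constants that may depend on $n$, $\nu$ and $\omega$, but not on $\delta$. Put

$$T=F'(a^\dagger),\qquad \mathcal A=T^*T,\qquad \mathcal B=TT^*,\qquad \|e\|_\mu=\|\mathcal A^{-\mu}e\|.$$

By (8.5), $e_n-e_0$ is bounded in $V=\mathcal R(T^*)=\mathcal R(\mathcal A^{1/2})$. So (1.7) gives $\|e_n\|_\mu\le C'$ for $0<\mu\le\nu$.

According to [12, Lemma 1], condition (1.6) implies

$$(\alpha_kI+T_k^*T_k)^{-1}T_k^*=(\alpha_kI+\mathcal A)^{-1}T^*(I+S_k),\qquad \|S_k\|\le3K_0\|e_k\|.$$

Together with (8.3) and (8.4), this gives for $n\le k<k_\delta$

$$e_{k+1}=\alpha_k(\alpha_kI+\mathcal A)^{-1}e_k+(\alpha_kI+\mathcal A)^{-1}T^*(y^\delta-y+\xi_k), \tag{8.11}$$

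where $\|\xi_k\|\le C\gamma_k\|\rho_k\|$ and $\gamma_k:=\|e_k\|+1-\theta_k\le2\varepsilon$. Consequently $\tilde\rho_k:=Te_k+y-y^\delta$ satisfies

$$\tilde\rho_{k+1}=\alpha_k(\alpha_kI+\mathcal B)^{-1}\tilde\rho_k+\mathcal B(\alpha_kI+\mathcal B)^{-1}\xi_k.$$

We iterate both recursions and use

$$\lambda^\sigma\prod_{j=k}^{m-1}\frac{\alpha_j}{\alpha_j+\lambda}\le\alpha_{m-1}^\sigma,\qquad 0\le\sigma\le1,\ \lambda\ge0.$$

For $n<m<k_\delta$ and $0<\mu\le\nu$ this gives

$$\|\tilde\rho_m\|\le\delta+C'\alpha_m^{\mu+1/2}+C\sum_{k=n}^{m-1}\frac{\alpha_m}{\alpha_k}\gamma_k\|\rho_k\|,\qquad \|e_m\|\le C'\alpha_m^\mu+C\sum_{k=n}^{m-1}\frac{\sqrt{\alpha_m}}{\alpha_k}\|\rho_k\|. \tag{8.12}$$

Moreover, $\|\tilde\rho_m\|-\delta\ge(1-\tau^{-1}-C\varepsilon)\|\rho_m\|$. Hence $b_k:=\|\rho_k\|\alpha_k^{-\mu-1/2}$ satisfies $b_n\le C'$ and

$$b_m\le C'+C\sum_{k=n}^{m-1}r^{(1/2-\mu)(m-k)}\gamma_kb_k. \tag{8.13}$$

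First take $\mu=\min\{\nu,1/4\}$. Since $\varepsilon$ is small, induction in (8.13) gives $b_k\le C'$. The second estimate in (8.12) then gives $\|e_k\|\le C'\alpha_k^\mu$, so $\sum_{n\le k<k_\delta}\gamma_k\le C'$.

Now take $\mu=\nu$. The discrete Gronwall inequality applied to (8.13) gives $b_k\le C'$ for $n\le k<k_\delta$. Since $\delta<\|\rho_{k_\delta-1}\|$, we obtain from (8.11)

$$\|e_{k_\delta}\|_\nu\le\|e_n\|_\nu+\sum_{k=n}^{k_\delta-1}\frac{\delta+\|\xi_k\|}{\alpha_k^{\nu+1/2}}\le C'+Cb_{k_\delta-1}+C\sum_{k=n}^{k_\delta-1}\gamma_kb_k\le C'.$$

Finally, $\|Te_{k_\delta}\|\lesssim\delta$ by (1.4) and (8.3). The interpolation inequality

$$\|e\|\le\|e\|_\nu^{1/(1+2\nu)}\|Te\|^{2\nu/(1+2\nu)}$$

proves (2.10). □

## 9 Examples

We verify the hypotheses of Theorem 1 for three problems. Throughout, $\Omega\subset\mathbb R^d$ is a bounded smooth domain and $M>0$ is arbitrary.

*Example 1 (potential from distributed data)* Consider (2.7) in any dimension, with $\Sigma=\Omega$ and $F(a)=u(a)$. Then (2.1) holds with the Dirichlet Green operator $G=(-\Delta)^{-1}$ and $B=-G$. Assumption 1 follows from the weak and strong maximum principles. Since $\varphi(\alpha)\le\sqrt\alpha$, every sequence (1.5) satisfies (2.6).

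*Example 2 (inverse Robin problem)* Let $d\ge2$, and let $\Sigma$ and $\Gamma$ be disjoint nonempty open subsets of $\partial\Omega$. Let $c>0$ and $0\le g\in L^\infty(\partial\Omega)$, $g\ne0$. Define $U(a)\in H^1(\Omega)$ by

$$\Delta U=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}U+1_\Sigma(c+a)U=g\ \text{ on }\partial\Omega.$$

Put $u(a)=U(a)|_\Sigma$ and $F(a)=U(a)|_\Gamma\in L^2(\Gamma)$. Thus the coefficient $c+a$ on an inaccessible part of the boundary is sought from one measurement on another part.

For $q\in L^2(\Sigma)$ let $v$ be the solution with $a=0$ and $g=1_\Sigma q$. Then (2.1) holds with $Gq=v|_\Sigma$ and $Bq=-v|_\Gamma$. The operator $G$ is compact by the trace theorem, and $B$ is injective by uniqueness for the Cauchy problem. The operator $G_a$ is defined like $G$ with $c+a$ in place of $c$, so it preserves nonnegativity.

To check Assumption 1(c), choose a smooth $b\ne0$ with $0\le b\le c1_\Sigma$. Then $U(0)$ is bounded by the smooth harmonic function $\psi$ with $\partial_{\mathbf n}\psi+b\psi=\|g\|_\infty$. For the lower bound, $U(M)\ge c'>0$ on a closed ball $D\subset\Omega$. In $\Omega\setminus D$ it dominates the harmonic function $\phi$ with $\phi=c'$ on $\partial D$ and $\partial_{\mathbf n}\phi+(c+M)\phi=0$ on $\partial\Omega$. By Hopf's lemma, $\phi>0$ on $\partial\Omega$.

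We now show that

$$\varphi(\alpha)=O(|\log\alpha|^{-\kappa})\qquad\text{for every }\kappa<1. \tag{9.1}$$

We use the interior Hölder stability of the Cauchy problem [1]. For a boundary patch $\Gamma'$ and a compact set $\Omega'\subset\Omega$ there are $C,\beta>0$ with the following property. If $v$ is harmonic, $\|v\|_{H^1(\Omega)}\le1$, and the Cauchy data of $v$ have norm at most $\varepsilon\le1$ in $H^{1/2}(\Gamma')\times H^{-1/2}(\Gamma')$, then $\|v\|_{L^2(\Omega')}\le C\varepsilon^\beta$.

Let $\|q\|\le1$ and $\|Bq\|^2\le\alpha\le1$. Then $\|v\|_{H^1(\Omega)}\lesssim1$ and $\partial_{\mathbf n}v=0$ on $\Gamma$. Boundary regularity and interpolation give $\|v\|_{H^{1/2}(\Gamma')}\lesssim\alpha^{1/4}$ on a patch $\Gamma'\Subset\Gamma$. Hence $\|v\|_{L^2(\Omega')}\lesssim\alpha^{\beta/4}$.

Let $\varrho$ be a uniform interior ball radius of $\Omega$, and take $\Omega'=\{x:\operatorname{dist}(x,\partial\Omega)\ge\varrho/2\}$. A point $x$ at small distance $t$ from $\partial\Omega$ lies in a ball $D(x_0,\varrho)\subset\Omega$ with $|x-x_0|=\varrho-t$. By expansion in spherical harmonics, $\log\|v\|_{L^2(D(x_0,s))}$ is convex in $\log s$. We use this for the radii $\varrho/2$, $\varrho-t/2$ and $\varrho$, and apply the mean value property on $D(x,t/2)$. This gives

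$$|v(x)|\lesssim t^{-d/2}\alpha^{c_1t}$$

with some $c_1>0$. Integrating along the normals, and using the energy inequality $\|\nabla v\|^2\le\|Gq\|$, we find

$$\|Gq\|^2\lesssim t^{-d}\alpha^{2c_1t}+t\|Gq\|.$$

The choice $t=|\log\alpha|^{-\kappa}$ with $0<\kappa<1$ proves (9.1).

Thus Theorem 1 applies with every geometric sequence. Whenever $a^\dagger$ stays away from $0$ and $M$, the method recovers it in $L^2(\Sigma)$ from every $a_0\in K$, after $O(1+|\log\delta|)$ steps.

*Remark 1* The local theory based on (1.6) or (1.8) does not cover Example 2. Let $\Omega=\{1<|x|<2\}\subset\mathbb R^2$, let $\Sigma$ and $\Gamma$ be the inner and outer circles, and let $g=1_\Gamma$. Take a constant $a^\dagger\in(0,M)$, so that $u^\dagger$ is constant. For large $n$ put $a=a^\dagger+e$ with $e=\varepsilon\cos n\vartheta$ and $\varepsilon=2^{-n/2}$.

Separation of variables gives $\|F'(a^\dagger)e\|\lesssim\varepsilon2^{-n}$. On the other hand, Green's formula and Dirichlet's principle give

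$$\int_\Gamma\big(F(a)-F(a^\dagger)\big)=-\int_\Sigma e\,u(a)u^\dagger=(u^\dagger)^2(e,G_ae)\ge(u^\dagger)^2(e,G_Me)\gtrsim\frac{\varepsilon^2}n.$$

Hence $\|F(a)-F(a^\dagger)\|/\|F'(a^\dagger)e\|\to\infty$, although $e\to0$ in every $C^m$ norm. So (1.8) fails in every neighborhood of $a^\dagger$. The same is true of (1.6), which implies (1.8) locally.

*Example 3 (fractional Calderón problem)* Let $0<s<1$ and $0\le g\in C_c^\infty(\mathbb R^d\setminus\overline\Omega)$, $g\ne0$. Let $W$ be a ball at positive distance from $\Omega$. Consider

$$((-\Delta)^s+a)U=0\ \text{ in }\Omega,\qquad U=g\ \text{ outside }\Omega,\qquad F(a)=(-\Delta)^sU|_W\in L^2(W).$$

Let $H_a$ be the Dirichlet Green operator of $(-\Delta)^s+a$, which preserves nonnegativity. Then $U|_\Omega=H_af$, where $f=-(-\Delta)^sg$ lies between two positive constants on $\Omega$.

Let $\phi>0$ be the first Dirichlet eigenfunction of $(-\Delta)^s$, with eigenvalue $\lambda_1$. Both $\phi$ and $H_01$ are comparable to $\operatorname{dist}(\cdot,\partial\Omega)^s$; see [17]. Now (2.1) holds on $\Sigma=\Omega$ with

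$$u(a)=\frac{H_af}\phi,\qquad G_aq=\frac{H_a(\phi q)}\phi,\qquad Bq=-(-\Delta)^sH_0(\phi q)|_W.$$

The function $u(0)$ is bounded, and $u(M)\gtrsim H_M\phi/\phi=(\lambda_1+M)^{-1}$. For $v\in H^s(\mathbb R^d)$ supported in $\overline\Omega$, the fractional Hardy inequality gives $\|v/\phi\|\lesssim\|v\|_{H^s}$. Since $H_0$ is compact from $L^2$ to $H^s$, the operator $G$ is compact.

By [4, Sect. 6] there are $C,\kappa>0$ such that every such $v$ with $\|v\|_{H^s}\le1$ and $\|(-\Delta)^sv\|_{L^2(W)}\le\varepsilon\le1/2$ satisfies $\|v\|_{L^2}\le C|\log\varepsilon|^{-\kappa}$. In particular $B$ is injective. For $v=H_0(\phi q)$ with $\|q\|\le1$, the energy identity gives

$$\|Gq\|^2\lesssim\|v\|_{H^s}^2\lesssim\|v\|_{L^2}.$$

Hence $\varphi(\alpha)=O(|\log\alpha|^{-\kappa/2})$. The sequence $\alpha_k=\alpha_0r^{2^k-1}$ therefore satisfies (2.2) and (2.6). Theorem 1(ii) gives norm convergence from every $a_0\in K$ whenever $a^\dagger$ stays away from $0$ and $M$.

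*Remark 2* The positivity of the weight in (1.9) and the use of a single state are essential in our proofs. We make no claim about problems with several excitations, such as impedance tomography. We also leave open the rate of $\|a_{k_\delta}^\delta-a^\dagger\|$ for the constrained method (2.3).
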